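# Asymptotically exact sample sizes for single-layer multiple-output threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many examples ensure that every state of a multiple-output threshold network which fits the sample has error at most $\epsilon$. The network is a single layer of $t$ units on a fixed number $s\ge2$ of real inputs, the examples are noise-free and the confidence is fixed. As $\epsilon\to0$ with $t\le1/\epsilon$, the answer is asymptotically $(t/\epsilon)(\lfloor s/2\rfloor\ln(1/\epsilon)+\lfloor (s-1)/2\rfloor\ln t)$. For two inputs we also settle the range $t\ge1/\epsilon$, where the coefficients change to $2/3$ and $1/3$. It follows that the Vapnik–Chervonenkis dimension of a two-input layer has order $t\ln t$.

## 1. Introduction

The starting point of this paper is the work of Shawe-Taylor and Anthony [22], who extended the sample-size bound of Baum and Haussler [2] to feedforward threshold networks with several outputs. Suppose such a network has $W$ weights and $n$ computation nodes, and count it as wrong on an input when any of its outputs is wrong. For a fixed confidence, $O((W/\epsilon)\ln(n/\epsilon))$ examples then ensure that every state which fits the sample has error at most $\epsilon$. They closed by asking whether the factors $\ln n$ and $\ln(1/\epsilon)$ are really present.

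Lower bounds of the right order are known in several cases. Maass [17] and Sakurai [20] obtained the factor $\ln n$ for single-output networks with hidden nodes. Kontorovich and Larsen [16] showed that the factor $\ln(1/\epsilon)$ is needed for one unit with at least two inputs. With several outputs the dimension used in [22] is now called the graph dimension, and Daniely *et al* [10] studied its relation to the worst consistent learner.

For a layer of $t$ units on $s$ inputs, this dimension is at least the Vapnik–Chervonenkis (VC) dimension of intersections of $t$ half-spaces. Csikós, Mustafa and Kupavskii [9] proved that the latter has order $st\ln t$ when $s\ge4$. For $s\le3$ it is only linear in $t$ [3, 11]. These results leave open the order of growth for two and three inputs, and they do not give the coefficient of either logarithm.

We determine the coefficients for the simplest multiple-output network, the single layer. Here $W=(s+1)t$ and $n=t$, and a count of parameters suggests that both logarithms should carry a coefficient of about $s$. In fact the two coefficients are about half as large, and they need not be equal. Fix $s\ge2$ and the confidence, and let $\epsilon\to0$. We show that the least sufficient number of noise-free examples satisfies

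$$m_0\sim\frac t\epsilon\left(\Big\lfloor\frac s2\Big\rfloor\ln\frac1\epsilon+\Big\lfloor\frac{s-1}2\Big\rfloor\ln t\right)\qquad\text{if } t\le\frac1\epsilon .$$

Thus with two inputs the term in $\ln t$ is absent in this range. It appears once $t$ passes $1/\epsilon$:

$$m_0\sim\frac t\epsilon\left(\frac23\ln\frac1\epsilon+\frac13\ln t\right)\qquad\text{if } s=2\text{ and } t\ge\frac1\epsilon .$$

These fractions come from the exponents in the Szemerédi–Trotter incidence bound. For $s\ge3$ and $t\ge1/\epsilon$ we obtain bounds whose ratio tends to 1 as $s$ grows. We also find the exact factor by which the formulae change when a fraction of training errors is allowed.

As in [22], the guarantee concerns *all* states that fit the sample. A specially chosen state may generalize better, as the maximum-margin state of a single unit does [4].

Section 2 gives definitions and the results we quote. Section 3 proves the upper bounds by counting sets of errors, and section 4 constructs samples on which they are attained. Section 5 collects the sample sizes and deduces bounds on the VC dimension. The last section lists what remains open.

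## 2. PAC learning with multiple outputs

A *threshold unit* on $\mathbb R^s$ outputs 1 when an affine function of the input, its *activation*, is positive, and outputs 0 otherwise. Let $H=H_{s,t}$ be the set of functions $h=(h_1,\dots,h_t)$ whose components are threshold units. We call these functions *states*.

Fix a target $c\in H$ and a distribution $\mu$ on $\mathbb R^s$. The *actual error* of $h$ is $\mu\{x:h(x)\ne c(x)\}$. Its *observed error* on a sample is the fraction of sample points at which $h\neq c$. Given $0<\gamma\le1$, call a sample *misleading* if some $h\in H$ has observed error at most $(1-\gamma)\epsilon$ and actual error greater than $\epsilon$. The case $\gamma=1$ is that of an exact fit.

Let $m_0$ be the least integer such that, for all $m\ge m_0$, all $\mu$ and all $c$, a sample of $m$ independent points is misleading with probability at most $\delta$. Corollaries 4.3 and 4.4 of [22] are upper bounds on $m_0$. Put

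$$\psi(\gamma)=\gamma+(1-\gamma)\ln(1-\gamma),\qquad \psi(1)=1,$$

and define $\Lambda$ by

$$m_0=\frac{t\,\Lambda}{\psi(\gamma)\,\epsilon}.$$

Throughout, $s\ge2$, $\gamma$ and $0<\delta<1$ are fixed, and $q=\lfloor s/2\rfloor$. Implied constants may depend on these parameters. Unless stated otherwise, $o(1)$ refers to $\epsilon\to0$ and is uniform in $t$.

The *error set* of $h$ on $x_1,\dots,x_M$ is $\{i:h(x_i)\ne c(x_i)\}$. The VC dimension of $H$ is defined in [22] through the graphs of its members. Equivalently, it is the largest $M$ for which some points and some target give all $2^M$ error sets.

We use the following known results.

**Theorem 2.1.** [22] The VC dimension $d$ of $H$ is at most $2(s+1)t\log_2(et)$. For $\gamma=1$ and fixed $\epsilon$ and $\delta$, we have $m_0=O(d)$.

**Theorem 2.2.**

1. [8] A threshold unit realizes at most $2M^s$ output patterns on $M\ge1$ points.
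2. [18] For fixed $d$, a polytope of dimension at most $d$ with at most $M$ facets has $O(M^{\lfloor d/2\rfloor})$ faces.
3. [6] Any $t$ distinct faces of an arrangement of $M$ lines in the plane have $O((tM)^{2/3}+M+t)$ edges in all.

We also need two standard tail estimates. A hypergeometric variable with mean $\lambda$ is at most $(1-\gamma)\lambda$ with probability at most $e^{-\psi(\gamma)\lambda}$ [13]. For a Poisson variable with mean $\lambda\to\infty$, this probability is $e^{-(\psi(\gamma)+o(1))\lambda}$.

## 3. Counting error sets

The proof in [22] multiplies together the numbers of patterns available to the individual units. We make two savings. A unit that makes few errors must lie near its target in weight space. Moreover, units with nearby targets can almost exchange roles, so that their patterns need only be counted as an unordered collection.

Consider hyperplanes through the origin of $\mathbb R^{s+1}$ in *general position*, meaning that any $s+1$ or fewer of their normals are independent. A *cell* is a component of the complement of their union. A *vertex* is a ray from the origin lying on $s$ of them, and it belongs to a cell if it lies in the closure of that cell. For $M\ge t$, put

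$$K(t,M)=\begin{cases}M+(tM)^{2/3}&s=2,\\ M^q+tM^{q-1/2}&s\ge4\text{ even},\\ tM^q&s\text{ odd}.\end{cases}$$

Note that $K(t,M)\ge t$.

The even case of the next lemma adapts Canham's planar argument [5] and an observation of Seidel [21]. Other bounds for many cells are given in [1].

**Lemma 3.1.** In an arrangement of at most $M$ such hyperplanes, any $t\le M$ cells have $O(K(t,M))$ vertices in all.

*Proof.* We may assume that the cells are distinct. We may also assume that there are more than $s$ hyperplanes, since otherwise there are at most two vertices. Each closed cell is then a cone over a simple $s$-polytope.

The odd case follows from theorem 2.2(2). For $s=2$, cut the unit sphere along a generic great circle, project each hemisphere centrally to a plane, and apply theorem 2.2(3).

Now let $s=2q$. Orient the edges of one of the polytopes by a generic linear function. At each vertex at least $q$ edges go up or at least $q$ go down. Hence each vertex is the lowest or highest point of some $q$-dimensional face, and it suffices to count these faces.

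Such a face lies on a set $T$ of exactly $q$ hyperplanes. Label it by $T$ together with the side of each member of $T$ on which the cell lies. There are at most $(2M)^q$ labels, and different faces of one cell have different labels.

We claim that two cells share $O(M^{q-1})$ labels. Let $P$ be a hyperplane separating them, and let $A$ be the set of hyperplanes that do not separate them. A shared label has $T\subseteq A$, so the claim is clear if $|A|<s$. Otherwise, intersect $P$ with the closed half-spaces that are bounded by members of $A$ and contain both cells. The result is a cone over a polytope of dimension at most $2q-1$ with at most $M$ facets.

For a shared label, join relative interior points of the two corresponding faces by a segment. It crosses $P$ at a point of this cone, and the members of $A$ through that point are exactly those of $T$. Different labels therefore give different faces of the cone, and theorem 2.2(2) proves the claim.

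Let $I$ be the number of pairs consisting of a cell and one of its labels. By the Cauchy–Schwarz inequality,

$$I^2/(2M)^q\le I+O(t^2M^{q-1}).$$

Hence $I=O(M^q+tM^{q-1/2})$. □

The next lemma is the main step. Its use of a random subarrangement follows Clarkson and Shor [7].

**Lemma 3.2.** Let $M\ge\max(t,16)$. For any $M$ points and any target, the number $\Delta(k)$ of error sets of size $k$ satisfies

$$\Delta(k)\le\exp\left(t\ln\frac{K(t,M)}t+O\Big(t\ln\ln M+\frac k{\ln M}\Big)\right).$$

*Proof.* By lowering the bias slightly, we can realize any pattern of a unit with no activation equal to zero. All patterns then survive a small perturbation of the points. So we may assume that the hyperplanes with normals $(1,x_i)$ are in general position. We identify indices with hyperplanes and patterns with cells. Put $\ell=\lceil\ln M\rceil$.

*Step 1: removing units with many errors.* Let $h$ have an error set of size $k$, and start with $D=\emptyset$. While some unit of $h$ has more than $\ell^2$ errors outside $D$, add all its errors to $D$. There are at most $k/\ell^2$ steps, so the number of possible final sets $D$ is at most

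$$(1+2tM^s)^{k/\ell^2}=\exp O(k/\ln M).$$

Fix $D$ and discard its indices. Let $\mathcal E$ be the family of remaining parts of the error sets that led to $D$. For each member of $\mathcal E$, fix a state $h$ that produced it. Each $h_j$ now differs from $c_j$ at no more than $\ell^2$ indices.

If at most $s$ indices remain, then $|\mathcal E|\le2^s$. Assume that more remain. From now on, cells and patterns refer to the remaining hyperplanes.

*Step 2: a random set of indices.* Put each index into a set $R$ independently with probability $p=1/(8\ell^3)$. Let $V$ be the set of cells that agree on $R$ with at least one of $c_1,\dots,c_t$. We first show that

$$\mathbb E|V|=O(p^{-s}K(t,M)).\tag{1}$$

Let $v$ be a vertex, lying on the set $T$ of $s$ hyperplanes. Let $G_v$ be the event that, for some $j$, no member of $R\setminus T$ separates $v$ from $c_j$. This is independent of the event $T\subseteq R$. When both occur, $v$ is a vertex of one of the at most $t$ cells of the arrangement $R$ that contain $c_1,\dots,c_t$. Lemma 3.1 therefore gives

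$$p^s\sum_v\Pr(G_v)=O(K(t,M)).$$

Every cell in $V$ has a vertex $v$ for which $G_v$ occurs, and each vertex belongs to $2^s$ cells. This proves (1).

Call unit $j$ of a state $h$ *stray* if $h_j$ and $c_j$ differ somewhere on $R$. For a given member of $\mathcal E$, each of the following holds with probability at least $7/8$:

- (i) $|V|\le8\,\mathbb E|V|$;
- (ii) any two of $c_1,\dots,c_t$ that agree on $R$ differ at no more than $\rho=p^{-1}\ln(8t^2)$ indices;
- (iii) at most $t/\ell$ units are stray.

Here (ii) is a union bound over pairs, and $\rho=O(\ell^4)$. The other two follow from Markov's inequality, since the expected number of stray units is at most $t\ell^2p=t/(8\ell)$. By averaging, we can fix $R$ so that (i) and (ii) hold, and (iii) holds for at least half the members of $\mathcal E$. It suffices to count these members.

*Step 3: forgetting the order of the units.* For $\sigma\in V$, let $\sigma^*$ be the first of $c_1,\dots,c_t$ that agrees with $\sigma$ on $R$. Let $F_j$ be the set of indices at which $c_j$ and $c_j^*$ differ, so that $|F_j|\le\rho$. Record the following information about $h$:

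- (a) which units are stray, and their patterns;
- (b) for each other unit $j$, the restriction of $h_j$ to $F_j$;
- (c) the unordered multiset of the patterns of the units that are not stray.

If $j$ is not stray, then $h_j\in V$ and $h_j^*=c_j^*$. Hence

$$\mathbf 1[h_j(i)\ne c_j(i)]=\mathbf 1[h_j(i)\ne h_j^*(i)]+\xi_j(i),$$

where $\xi_j$ vanishes outside $F_j$ and is determined by (b). The sum of the first term on the right over all these $j$ is determined by (c). So the record determines how many units are wrong at each index, and therefore determines the error set.

The number of records is at most

$$(1+2tM^s)^{t/\ell}\,\big(2(\rho+1)^s\big)^t\binom{|V|+t}{t}.$$

The first two factors are $\exp O(t\ln\ell)$. The last is at most $(e(1+|V|/t))^t$, which by (1) and (i) is at most $(K(t,M)/t)^t\exp O(t\ln\ell)$. □

To pass from counting to sample sizes we use a long second sample, as in [15].

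**Proposition 3.3.** Let $U=\ln(K(t,t/\epsilon)/t)$. Then $\Lambda\le(1+o(1))U$.

*Proof.* Note that $U\ge\frac13\ln(t/\epsilon)$. Fix a large integer $J$, put $\eta=1/J$, and define $\gamma'>0$ by $1-\gamma'=(1-\gamma)/(1-\eta)^2$. Write $m=tUz/\epsilon$, where $z\ge1$. Draw $M=Jm$ points and regard the first $m$ as the training sample.

Suppose the training sample is misleading, and choose a state $h$ that shows this. Since $\epsilon m\to\infty$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, the state $h$ is wrong on at least

$$k_0=(1-\eta)\epsilon(M-m)=(1-\eta)^2\epsilon M$$

of the other points.

Now fix the $M$ points and order them at random. An error set of size $k\ge k_0$ meets the training sample in a hypergeometric number of places, with mean $\eta k$. Also $(1-\gamma)\epsilon m\le(1-\gamma')\eta k$. Hence the probability of a misleading sample is at most

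$$2\sum_{k\ge k_0}\overline\Delta(k)\,e^{-\psi(\gamma')\eta k},$$

where $\overline\Delta(k)$ is the bound of lemma 3.2. For small $\epsilon$, the term $O(k/\ln M)$ in that bound is at most $\eta^2\psi(\gamma')k$. Summing the geometric series bounds the probability by a constant, depending on $J$, times

$$\exp\left(t\ln\frac{K(t,M)}t+O(t\ln\ln M)-(1-\eta)^3\psi(\gamma')\epsilon m\right).$$

We have $K(t,M)\le(JUz)^qK(t,t/\epsilon)$. Both $\ln(JUz)$ and $\ln\ln M$ are $o(Uz)$, uniformly for $z\ge1$. So the exponent is at most

$$tU\Big(1-\big((1-\eta)^3\psi(\gamma')-o(1)\big)z\Big).$$

This tends to $-\infty$ uniformly for $z\ge(1+\eta)/((1-\eta)^3\psi(\gamma'))$. Letting $J\to\infty$ completes the proof. □

## 4. Misleading samples

In each construction we choose a finite set of *sites*. Each site is placed at an input and has a positive *intensity*. Its *count* is a Poisson variable whose mean is that intensity, and the counts are independent. The count and intensity of a set of sites are obtained by addition.

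Fix a small $\eta>0$, and put

$$\theta=\frac{1-\gamma}{(1+\eta)^2},\qquad \psi'=\psi(1-\theta),\qquad \lambda(B)=\frac{(1-\eta)\ln B}{\psi'}.$$

Then $\psi'\to\psi(\gamma)$ as $\eta\to0$. A set of sites is *light* if its count is at most $\theta$ times its intensity. A set of intensity $\lambda(B)$ is light with probability

$$\alpha(B)=B^{\eta-1+o(1)}\qquad(B\to\infty).\tag{2}$$

**Lemma 4.1.** Fix a target. Suppose that a randomized rule, given the counts, chooses some light sets and a state that is wrong at exactly the sites in their union. Suppose that there is a further input at which the chosen state is always right. Finally, suppose that for some $S\ge1$:

- (i) the intensities of the chosen sets always sum to at most $S$;
- (ii) their union has expected intensity $(1-o(1))S$;
- (iii) the set of all sites has intensity at most $S/(2\epsilon)$.

Then $m_0\ge S/((1+\eta)^2\epsilon)$ for small $\epsilon$.

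*Proof.* Put $m=S/((1+\eta)\epsilon)$. Give each site probability equal to its intensity divided by $m$, and give the remaining probability to the further input. This is possible by (iii). A sample whose size is Poisson with mean $m$ produces the stated counts.

By (i), (ii) and Markov's inequality, with probability $1-o(1)$ the union has intensity greater than $S/(1+\eta)$. The chosen state then has actual error greater than $\epsilon$. It is wrong on at most

$$\theta S=(1-\gamma)\epsilon m/(1+\eta)$$

sample points. With probability $1-o(1)$ the sample has at least $m/(1+\eta)$ points. When both events occur, the sample is misleading. So for some fixed size of at least $m/(1+\eta)$, the probability of a misleading sample exceeds $\delta$. □

The first construction lets each unit select its errors in stages, sharing sites with more units at each stage. It is related to the dyadic boxes of Pach and Tardos [19], which are also used in [9].

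Put $b=\lfloor1/(2\epsilon)\rfloor$. Let $r\ge0$ and let $B\le3b$ be an integer, where $B\to\infty$ as $\epsilon\to0$. Take $t'$ units, where $B^r$ divides $t'$. A *channel of depth $r$* is defined as follows.

- At *level* $a$, for $0\le a\le r$, divide the units into groups of $B^a$ consecutive units.
- Put $B_0=b$ and $B_a=B$ for $a\ge1$. A *route* is a word $u_0u_1\dots u_r$ with $0\le u_a<B_a$.
- A site at level $a$ is a pair $(G,u_0\dots u_a)$, where $G$ is a group at that level and $u_a\ne0$. Its intensity is $\lambda(B_a)$.
- A unit *hits* this site if it belongs to $G$ and its route begins with $u_0\dots u_a$.

Put $S_r=t'(\lambda(b)+r\lambda(B))$. Each level has at most $t'b$ sites, so the total intensity is at most $bS_r\le S_r/(2\epsilon)$. Each unit hits at most one site at each level.

**Lemma 4.2.** Routes can be chosen so that only light sites are hit, and the set of sites hit has expected intensity $(1-o(1))S_r$, uniformly in $r$ and $t'$.

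*Proof.* Choose the letters level by level. At level $a$, a unit inspects the $B_a-1$ sites that its next letter could hit. None of them is light with probability

$$\beta=(1-\alpha(B_a))^{B_a-1}.$$

By (2), $\beta\le1/B_a$ for small $\epsilon$. If none is light, the unit takes the letter 0. Otherwise it takes 0 with probability $(1/B_a-\beta)/(1-\beta)$, and failing that it selects one of the light sites uniformly. Given the counts, these random decisions are independent.

Condition on all earlier levels. Each unit's new letter is then uniformly distributed, and two units in different groups choose independently. Suppose instead that two units at a level $a\ge1$ have the same group and the same route so far. Let $Y$ be the number of light sites they inspect. They choose the same letter with probability at most

$$\frac1B+\mathbb E\,\frac2{Y+1}\le\frac1B+\frac2{B\alpha(B)}=:\zeta,$$

and $\zeta=o(1)$ by (2).

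Fix a unit and a level $a$. For $1\le i\le a$, fewer than $B^i$ other units first share its group at level $i$. Each of these has the same route through level $a$ with probability at most $\zeta^{a-i+1}/(bB^{i-1})$. Hence the probability that another member of its group has the same route through level $a$ is at most

$$\frac Bb\sum_{i=1}^a\zeta^{a-i+1}\le\frac{3\zeta}{1-\zeta}=o(1).$$

Its letter at level $a$ is 0 with probability $1/B_a=o(1)$. So with probability $1-o(1)$ it hits a site at level $a$ that no other unit hits. Summing over units and levels proves the lemma. □

Suppose we have several channels, and each unit chooses a route in each of them. Conditions (i)–(iii) of lemma 4.1 then hold, with $S$ the sum of the values $S_r$. It remains to place the sites so that a unit is wrong at exactly the sites it hits. We order routes lexicographically, so that those with a given prefix form an interval.

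**Proposition 4.3.** For all $t$,

$$\Lambda\ge(1-o(1))\big(q\ln(1/\epsilon)+(q-1)\ln t\big).$$

If $s$ is odd and $t\le1/\epsilon$, then $\Lambda\ge(1-o(1))\,q\ln(t/\epsilon)$.

*Proof.* For the first bound, take $B=\lfloor\ln(1/\epsilon)\rfloor$. Let $r$ be the largest integer with $B^{r+1}\le t$, or 0 if $t<B$. Let $t'$ be the largest multiple of $B^r$ not exceeding $t$. Then $t'\ge(1-1/B)t$ and $r\ln B\ge\ln t-2\ln B$. The other $t-t'$ units keep their target weights.

Use $q$ channels, the first of depth 0 and the rest of depth $r$. Number the units from 0. Associate with unit $j$ a vector $z\in\mathbb Z^q$, in which $z_1$ is $bj$ plus its letter in the first channel, and $z_i$ for $i\ge2$ is the rank of its route in channel $i$. The coordinate $z_1$ determines the unit. So for each site there is a box $\prod_i[f_i,g_i]$, with integer endpoints, such that a unit hits the site exactly when its vector lies in the box.

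We use the exponential scaling of [19]. Put $Q=2q+1$, and place the site at the input with coordinates $Q^{f_i}$ and $Q^{-g_i}$ for $1\le i\le q$. If $s$ is odd, set the last coordinate to zero. A unit with vector $z$ can be given weights for which its activation at this input is

$$Q-\sum_{i=1}^q\big(Q^{f_i-z_i}+Q^{z_i-g_i}\big).$$

This is positive exactly when $z$ lies in the box. Take the target to be identically zero. A box containing none of the possible vectors supplies the further input. Lemma 4.1 now applies with

$$S=t'\big(q\lambda(b)+(q-1)r\lambda(B)\big).$$

Letting $\eta\to0$ gives the first bound.

Now let $s=2q+1$ and $t\le1/\epsilon$. If $t<\ln(1/\epsilon)$, the first bound suffices. Otherwise use $q$ channels of depth 1, with $B=t'=t$. Note that $t\le3b$ for small $\epsilon$. Each group is now a single unit or the whole layer.

Represent the routes, in order, by distinct unit vectors on a quarter of a circle. For each interval $I$ of routes there is a vector $y_I\in\mathbb R^2$ such that $\langle v,y_I\rangle>1$ for the routes $v$ in $I$, and $\langle v,y_I\rangle<1$ for the other routes.

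Write an input as $(x,y_1,\dots,y_q)$, with $x\in\mathbb R$ and $y_i\in\mathbb R^2$. Number the units from 1. Unit $j$, with routes $v_1,\dots,v_q$, is given the activation

$$-1+jx+\sum_{i=1}^q\langle v_i,y_i\rangle .$$

Its target activation is $-1+jx$. Consider a site in channel $i$ whose prefix defines the interval $I$. We set $y_{i'}=0$ for $i'\ne i$, and distinguish two cases.

- If the site is shared by the whole layer, take $x=0$ and $y_i=y_I$. A unit is then wrong exactly when $v_i\in I$.
- If the site belongs to unit $j_0$, take $x=(1-\kappa)/j_0$ and $y_i=\kappa y_I$, with $\kappa>0$ small. For unit $j_0$ the activation is $\kappa(\langle v_i,y_I\rangle-1)$ and the target activation is $-\kappa$, so it is wrong exactly when $v_i\in I$. For $j\neq j_0$ both activations have the sign of $j-j_0$, provided $\kappa$ is small enough.

The origin is the further input. Lemma 4.1 applies with $S=tq(\lambda(b)+\lambda(t))$, and we let $\eta\to0$. □

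With two inputs there is only one channel, of depth 0, and it yields no term in $\ln t$. To obtain such a term we give the units different targets, arranged as the lines of Elekes's grid [12]. After the grid is bent slightly, each unit can be wrong on any chosen short stretch of its own line. Hoshen and Samotij [14] also use lines in a grid, for the different problem of bounding the size of planar $\epsilon$-nets.

**Proposition 4.4.** If $s=2$ and $t\ge1/\epsilon$, then

$$\Lambda\ge(1-o(1))\left(\tfrac23\ln(1/\epsilon)+\tfrac13\ln t\right).$$

*Proof.* In this proof, put $b=\lfloor1/(4\epsilon)\rfloor$ and $w=\lceil\ln^2t\rceil$. If $t<2wb$, then $\ln t=(1+o(1))\ln(1/\epsilon)$ and proposition 4.3 suffices. Otherwise put

$$A=\big\lfloor(t/(2wb))^{1/3}\big\rfloor,\qquad N=\lfloor t/A\rfloor,\qquad L=Ab .$$

Then $AwL\le t/(2A)\le N$. Also $AN=(1-o(1))t$, and

$$\ln L=\tfrac13\ln t+\tfrac23\ln(1/\epsilon)-O(\ln\ln t).\tag{3}$$

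The sites are the integer pairs $(x,y)$ with $0\le x<wL$ and $0\le y<2N$. Each has intensity $\lambda(L)/w$, which is at most 1 for small $\epsilon$ because $L\le t$. Put $S=AN\lambda(L)$. The total intensity is $2NL\lambda(L)=2bS\le S/(2\epsilon)$.

Assign one unit to each line $y=ax+a'$, for integers $0\le a<A$ and $0\le a'<N$. Any remaining units keep their target weights. Each line contains $wL$ sites, which we divide into $L$ *windows* of $w$ consecutive sites. Given the counts, each line independently chooses one of its light windows uniformly, if it has any. By (2), it has none with probability $(1-\alpha(L))^L=o(1)$.

We next bound the overlap of the chosen windows. Fix a line and a site on it. Let $\pi(i)$ be the probability that the line chooses the window containing the site, given that the site has count $i$. The function $\pi$ is non-increasing, and its mean is at most $1/L$ by symmetry. The count is zero with probability at least $1/e$, so $\pi(0)\le e/L$.

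Two lines through the site have no other site in common. Their choices are therefore independent given its count, and both chosen windows contain it with probability at most $e/L^2$. At most $A$ lines pass through any site. Hence the expected intensity lost to overlaps is at most

$$AN\cdot wL\cdot\frac{\lambda(L)}w\cdot\frac{eA}{L^2}=\frac{eS}b=o(S).$$

This verifies conditions (i)–(iii) of lemma 4.1.

Place the site $(x,y)$ at the input $(X,Y)=(x,y+\kappa x^2)$, where $\kappa=1/(2w^2L^2)$. For parameters $u$ and $\rho$, give the unit assigned to $y=ax+a'$ the activation

$$aX+a'-Y+\kappa(2uX-u^2+\rho^2).$$

At the site $(x,y)$ this equals

$$(ax+a'-y)+\kappa\big(\rho^2-(x-u)^2\big).$$

The target has $u=\rho=0$. A unit that has chosen a window takes $u$ to be the midpoint of that window and $\rho=w/2$. A unit with no window keeps its target weights.

The second term has absolute value at most $1/2$. At sites off the line, the first term is a non-zero integer, so the unit is right there. On the line the target outputs 0, while the unit outputs 1 exactly on its window. The pair $(0,-1)$ lies on none of the lines and supplies the further input. Now apply lemma 4.1 and (3), and let $\eta\to0$. □

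## 5. Sample sizes for single-layer networks

The bounds of the last two sections now combine to give the main result.

**Theorem 5.1.** Fix $s\ge2$, $0<\gamma\le1$ and $0<\delta<1$. For a layer of $t$ threshold units on $s$ real inputs, with a noise-free target, the following hold as $\epsilon\to0$, uniformly in $t$.

(a) If $t\le1/\epsilon$, then

$$m_0=(1+o(1))\frac t{\psi(\gamma)\epsilon}\left(\Big\lfloor\frac s2\Big\rfloor\ln\frac1\epsilon+\Big\lfloor\frac{s-1}2\Big\rfloor\ln t\right).$$

(b) If $s=2$ and $t\ge1/\epsilon$, then

$$m_0=(1+o(1))\frac t{\psi(\gamma)\epsilon}\left(\frac23\ln\frac1\epsilon+\frac13\ln t\right).$$

(c) If $s\ge3$ and $t\ge1/\epsilon$, then

$$(1-o(1))\left(\Big\lfloor\frac s2\Big\rfloor\ln\frac t\epsilon-\ln t\right)\le\frac{\psi(\gamma)\epsilon\, m_0}t\le(1+o(1))\frac{s-1}2\ln\frac t\epsilon .$$

*Proof.* The lower bounds are propositions 4.3 and 4.4. For the upper bounds we evaluate the quantity $U$ of proposition 3.3. Up to an additive constant, it equals

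$$\begin{array}{ll}
\max\{\ln(1/\epsilon),\ \tfrac23\ln(1/\epsilon)+\tfrac13\ln t\}&\text{for } s=2,\\[2pt]
\max\{q\ln(t/\epsilon)-\ln t,\ (q-\tfrac12)\ln(t/\epsilon)\}&\text{for even } s\ge4,\\[2pt]
q\ln(t/\epsilon)&\text{for odd } s.
\end{array}$$

In each maximum, the first term is the larger precisely when $t\le1/\epsilon$. □

**Corollary 5.2.** Fix $s\ge2$ and let $t\to\infty$. The VC dimension of $H_{s,t}$, in the sense of [22], is $\Theta(t\ln t)$. It is at most

$$\tfrac12(s-1)\,t\log_2t+O(t\ln\ln t),$$

and for $s=2$ it is at most $\tfrac13t\log_2t+O(t\ln\ln t)$.

*Proof.* Take $s=2$, $\gamma=1$ and $\delta=1/2$. By the uniformity in theorem 5.1(b), we can fix $\epsilon$ so small that $m_0\ge t\ln t/(6\epsilon)$ for every $t\ge1/\epsilon$. Theorem 2.1 then shows that the dimension is $\Omega(t\ln t)$. Adding inputs cannot decrease it.

For the upper bounds, suppose that all $2^M$ error sets occur on some $M\ge\max(t,16)$ points. Theorem 2.1 gives $M=O(t\ln t)$. Summing lemma 3.2 over $k$ therefore gives

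$$M\ln2\le t\ln(K(t,M)/t)+O(t\ln\ln t).$$

For such $M$, the logarithm on the right is $\frac13\ln t+O(\ln\ln t)$ when $s=2$, and $\frac12(s-1)\ln t+O(\ln\ln t)$ otherwise. □

The lower bound is already known for $s\ge4$ [9]. It fails for $s=1$, where the inputs on which a state is wrong form at most $2t$ intervals. Two inputs are therefore the fewest for which the logarithm appears.

## 6. Conclusions

We have measured how far the sample-size bounds of [22] can be improved for a single layer with a fixed number of inputs, in the limit of small error. Both logarithms occur without any hidden nodes. For all $t$, the ratio $\Lambda/\ln(t/\epsilon)$ lies asymptotically between $(s-3)/2$ and $s/2$. So when $s$ is large, the sample size for an exact fit is close to $(W/2\epsilon)\ln(t/\epsilon)$. When $t\le1/\epsilon$, and for every $t$ when $s=2$, the leading term is now known exactly.

Three questions remain. For $s\ge3$ and $t>1/\epsilon$, theorem 5.1(c) leaves a gap of at most $\ln t$ in $\Lambda$. For the VC dimension of the two-input layer, we have shown only that the leading constant is at most $1/3$, and we do not know whether this is attained. Finally, lemma 3.2 relies on every unit being an output. It would be interesting to know whether, for a fixed network with hidden nodes, the coefficient of $(1/\epsilon)\ln(1/\epsilon)$ in the sample size for an exact fit can exceed $W/2$.
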